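# CAPACITIES OF CONVEX RELAXATIONS IN SEARCH FOR SIGNIFICANT VARIABLES UNDER RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A fixed number $s$ of significant variables is sought among $t\to\infty$ by experiments with IID binary carriers. The model is known and has a finite output alphabet. The main example is the linear model with arbitrary coefficients and finitely supported noise. Separate testing of variables is fast but loses rate, while the standard test reaching the capacity examines about $t^s$ subsets. We study a hierarchy of linear programs of Sherali–Adams type, whose level $d$ has $t^d(\log t)^{O(1)}$ unknowns, and find the exact capacity $C_d$ of every level in every such model. It is a finite minimax of conditional Shannon informations. Sum-of-squares constraints of order $k\le d/3$ never raise it. In symmetric models satisfying an interval condition the same holds for all $k\le d/2$. For false coins under the fair design, $C_d=\min\{h(s)/s,\ h(s-d+1)-h(s-d)\}$, where $h(m)$ is the entropy of the symmetric binomial law. In that model, at rates exceeding that of separate testing by a constant factor, sum-of-squares certificates of any degree need $t^{\Omega(s)}$ monomials.

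## INTRODUCTION. FORMULATION OF MAIN RESULTS.

The Random Balance Method of Satterthwaite (1959) chooses the design at random and inspects the variables one at a time. Malyutov and Sadaka gave two tests for such designs, both based on empirical Shannon information. Their test $T_1$ treats each variable separately and needs about $t\log t$ operations. Their test $T_s$ reaches the capacity but needs about $t^s\log t$. For $s$ false coins and large $s$, the first uses about $\log s$ times as many experiments as the second. We ask how much of this loss can be recovered by an analysis of intermediate complexity, and answer the question for hierarchies of convex relaxations.

Let the carriers $x_l(\lambda)\in\mathcal B=\{-1,1\}$, $l\in[N]$, $\lambda\in[t]$, be IID and equal to $1$ with probability $\beta\in(0,1)$. The significant variables $\lambda_1^*,\dots,\lambda_s^*$ form the set $A$, and we say that $\lambda_i^*$ occupies *position* $i$. Given the design, the outputs $z_l$ are independent with laws $P(\cdot\,|\,x_l(\lambda^*_1),\dots,x_l(\lambda^*_s))$ on a finite set. This covers the linear model

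$$z_l=\sum_{i=1}^s b_i\,x_l(\lambda_i^*)+e_l \tag{1}$$

with IID finitely supported errors. The model, $s$ and $\beta$ are fixed, and $(\log t)/N\to R\in(0,\infty)$.

Let $(X_1,\dots,X_s,Z)$ have the joint law $P(x,z)$ of one experiment. For disjoint $S,U\subset[s]$ put $I(S|U)=I(X_S;Z\,|\,X_U)$. The capacity of the design under unrestricted analysis is (see Malyutov and Mateev (1980))

$$C=\min_{U\ne[s]}\frac{I([s]\setminus U\,|\,U)}{s-|U|}. \tag{2}$$

Linear programming analysis is compared with these bounds by simulation in Malyutov (2013). For noiseless false coins, the threshold of the basic linear program is essentially the face threshold of random 0/1-polytopes found by Kaibel (2004). For growing $s$, lower bounds against low-degree polynomials were proved by Coja-Oghlan et al. (2022) for group testing and by Bandeira et al. (2022) for sparse regression. Those bounds concern detection and do not apply to convex relaxations. We know of no earlier determination of the thresholds of the higher levels in model (1).

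**The relaxations.** We follow Sherali and Adams (1990) and Lasserre (2001). A candidate solution consists of variables $\lambda_1,\dots,\lambda_s$ and the $N\times s$ matrix $\xi$ of their columns. The likelihood, the residual sum of squares and the empirical information depend on it only through the joint type (empirical distribution) $\tau$ of $(\xi,z)$. We therefore impose the type as an exact constraint.

The program $LP(d,r,\tau)$ has one unknown probability distribution $\mu_{V,J}$ for each $V\subset[s]$ with $|V|\le d$ and each $J\subset[N]$ with $|J|\le r$. It is the law of a pair $(\lambda_V,\xi_J)\in[t]^V\times\mathcal B^{J\times s}$. The constraints are:

* (L1) if $V\subset V'$ and $J\subset J'$, then $\mu_{V,J}$ is the marginal of $\mu_{V',J'}$;
* (L2) $\xi_l(i)=x_l(\lambda_i)$ almost surely for $i\in V$, $l\in J$;
* (L3) for $|J|<r$ and all $\lambda_V,\xi_J,x,z$,
$$\sum_{l:\,z_l=z}\mu_{V,J\cup\{l\}}(\lambda_V,\xi_J,\xi_l=x)=N\tau(x,z)\,\mu_{V,J}(\lambda_V,\xi_J).$$

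For $2k\le d$, the program $SDP(d,k,r,\tau)$ adds the sum-of-squares constraint of order $k$:

* (L4) for all real functions $f_{V,J}(\lambda_V,\xi_J)$ with $|V|\le k$ and $|J|\le r/2$,
$$\sum_{V,J,V',J'}E_{\mu_{V\cup V',J\cup J'}}\,f_{V,J}f_{V',J'}\ge0.$$

For constant $r$ these programs have $t^d(\log t)^{O(1)}$ unknowns. Call $\tau$ *typical* if $\max|\tau-P|\le N^{-1/3}$. The *test of level $d$* declares significant each variable having positive probability in some solution of $LP(d,r,\tau)$ for some typical $\tau$.

**The threshold.** Let $\mathcal V=\{V\subset[s]:|V|\le d\}$. A *step* is a pair $V\subset V'$ in $\mathcal V$ with $|V'|=|V|+1$. A *closure* is a map $c$ from $\mathcal V$ to subsets of $[s]$ which is monotone under inclusion and satisfies $V\subset c(V)$ and $c(\emptyset)\neq[s]$. Its *cost* is the largest value of $I(S|c(V))/|S|$ over all steps $V\subset V'$ and all nonempty $S\subset c(V')\setminus c(V)$. Put

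$$C_d=\min_c\ \operatorname{cost}(c). \tag{3}$$

One may think of $c(V)$ as the positions which become known once the variables in $V$ are guessed. At rates above the cost, each further guess either adds no position or admits exponentially many alternatives.

**Theorem 1.** *Consider any model as above, and let $1\le d\le s$.*

*i. If $R<C_d$, there is a constant $r_0$ such that the test of level $d$ with $r\ge r_0$ finds $A$ with probability tending to 1.*

*ii. If $R>C_d$, there is $\delta>0$ such that the following holds with probability tending to 1. For the true type $\tau$, all $r\le\delta N$ and all $k\le d/3$, the program $SDP(d,k,r,\tau)$ has a solution in which some position is occupied by nonsignificant variables with probability one.*

Thus $C_d$ is the capacity of level $d$. The capacity of the full sum-of-squares relaxation $SDP(2k,k,\cdot,\cdot)$ lies between $C_{2k}$ and $C_{\min(3k,s)}$. At the two ends,

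$$C_1=\min_{U\ne[s]}\ \max_{i\notin U}I(\{i\}|U),\qquad C_s=C. \tag{4}$$

The first quantity is the rate of separate testing applied stepwise, each test being conditioned on the variables already found.

A model is *symmetric* if $P(z|x)$ depends only on the number of ones in $x$. It satisfies the *interval condition* if, for each $z$, the numbers of ones compatible with $z$ are consecutive. An example is (1) with all $b_i=1$ and errors whose support is a set of consecutive integers.

**Theorem 2.** *i. In a symmetric model,*

$$C_d=\min\Big\{\tfrac1s\,I(X_1,\dots,X_s;Z),\ \ I(X_d;Z\,|\,X_1,\dots,X_{d-1})\Big\}. \tag{5}$$

*ii. Under the interval condition, Theorem 1.ii holds for all $k\le d/2$. If moreover $d<s$ and $R$ exceeds the second term in (5), the solution can be chosen to involve no significant variable.*

Below the capacity, level $d$ therefore has exactly the rate that separate testing would have if $d-1$ significant variables were revealed.

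The *false coin model* is (1) with $b_i=1$, $e_l=0$ and $\beta=1/2$. Let $h(m)$ be the entropy of Binomial$(m,\frac12)$ and $\gamma_m=h(m)-h(m-1)$. Introduce unknowns $w_\lambda\in\{0,1\}$, $\lambda\notin A$, and the forms

$$f_0=\sum_\lambda w_\lambda-s,\qquad f_l=\sum_\lambda w_\lambda x_l(\lambda)-z_l .$$

A *certificate* that the nonsignificant variables cannot explain the data is an identity $-1=\sum_jq_j^2+\sum_{l=0}^Nu_lf_l$ on the Boolean cube. Its *size* is the number of distinct monomials in the multilinear polynomials $q_j,u_l$.

**Theorem 3.** *Consider the false coin model.*

*i. $C_d=\min\{h(s)/s,\gamma_{s-d+1}\}$, and $\gamma_m=1/(2m)+O(m^{-2})$. As $s\to\infty$, the least level with $C_d=C$ is $s-(1+o(1))s/\log s$.*

*ii. Let $2\le2k<s$ and $0<a<1-\gamma_{s-2k+1}/R$. With probability tending to 1, every certificate, whatever its degree, has size at least $t^{a(k+1)}$.*

The rate of separate testing is $\gamma_s$. For $R=b\gamma_s$ with fixed $b>1$ and large $s$, the choice $2k\approx s(1-b^{-1/2})$ gives the size exponent $(\frac12-o(1))(1-b^{-1/2})^2s$. Such rates are far below $C\sim(\log s)/(2s)$.

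**Remark.** The lower bounds concern the stated relaxations and certificates, not arbitrary algorithms. We do not treat $s$ growing with $t$. We also leave open the exact capacity for $d/3<k\le d/2$ in general models.

**Outline of the method.** Part i of Theorem 1 uses the rigid extensions of Shelah and Spencer (1988). For part ii we take the uniform law on a family of matrices of the true type and reweight each column by its multiplicity in the design. This first approximation is in the spirit of the pseudo-calibration of Barak et al. (2019). It satisfies (L1) only approximately. The main work is to correct it exactly, by a perturbation that is small at every point (Section 5).

Positivity comes from a decomposition into nearly orthogonal parts, related to those of Barak, Chan and Kothari (2015), Kothari et al. (2017) and Dikstein et al. (2018). In noiseless models different groups of positions may share common information in the sense of Gács and Körner (1973). For this reason we work with algebras of events in place of sets of positions.

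## NOTATIONS

| | |
|---|---|
| whp | with probability tending to 1 |
| $[m]$ | the set $\{1,\dots,m\}$ |
| $S-i$ | the set $S\setminus\{i\}$ |
| $x(\lambda)$ | the column of variable $\lambda$ |
| $\xi(W)$ | the columns of $\xi$ in the positions $W$ |
| $\tau_W$ | the marginal of $\tau$ on $(x_W,z)$ |
| $K$ | a constant independent of $N$, changing from line to line |

Logarithms are natural, and inequalities are asserted for large $N$.

## 1. PRELIMINARIES

The chain rule reads $I(S\cup S'|U)=I(S|U)+I(S'|U\cup S)$. Since the inputs are independent, $I(S|U)$ is nondecreasing in $U$.

**Lemma 1.1.** *Fix a typical $\tau$, the output sequence, and arbitrary vectors in the positions $U$. Independent random columns in the positions $S$ complete them to the type $\tau_{U\cup S}$ with probability at most $\exp\{-N(I(S|U)-o(1))\}$, uniformly.*

*Proof.* There are at most $\exp\{N(H(X_S|X_U,Z)+o(1))\}$ completions (Csiszár and Körner (1981)). Each has probability $\exp\{-N(H(X_S)+o(1))\}$. ∎

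**Lemma 1.2.** *Some closure with $c(V)=[s]$ for all $V\neq\emptyset$ has cost $C$, so $C_d\le C$. Formula (4) holds, and (5) holds in symmetric models.*

*Proof.* Let $U$ attain (2), and put $c(\emptyset)=U$ and $c(V)=[s]$ otherwise. For $S\subset[s]\setminus U$, the chain rule and (2) give
$$I(S|U)\le C(s-|U|)-C(s-|U|-|S|)=C|S|,$$
with equality for $S=[s]\setminus U$.

Any closure taking the value $[s]$ has a step from a proper subset to $[s]$, and so costs at least $C$. This gives $C_s=C$. For $d=1$, a closure with $c(\emptyset)=U$ costs at least $\max_{i\notin U}I(\{i\}|U)$, and $c(V)=U\cup V$ attains this.

In a symmetric model the numbers $I_j=I(\{j\}|[j-1])$ are nondecreasing, so $C$ is their average. The closure $c(V)=V$ costs $I_d$. Now take any closure which avoids the value $[s]$, and any $V$ with $|V|=d-1$. Adding a position outside $c(V)$ shows that the cost is at least $I_{|c(V)|+1}\ge I_d$. ∎

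We use two standard bounds on matrices.

**Schur test.** If $\sum_{a'}|k(a,a')|\le K_1\omega(a)$ and $\sum_a|k(a,a')|\le K_2\omega'(a')$, then the matrix $k(a,a')/\sqrt{\omega(a)\omega'(a')}$ has norm at most $\sqrt{K_1K_2}$.

**Matrix Bernstein inequality** (a consequence of Tropp (2012), Theorem 1.6). Let $Y_\lambda$ be independent random matrices with $e^{O(n)}$ rows and columns. Suppose that $\|Y_\lambda\|\le b$, and that $\sum EY_\lambda Y_\lambda^T$ and $\sum EY_\lambda^TY_\lambda$ have norms at most $\sigma^2$. Then, except with probability $e^{-\Omega(n^2)}$,

$$\Big\|\sum(Y_\lambda-EY_\lambda)\Big\|\le n\sigma+n^2b. \tag{6}$$

## 2. SEARCH BELOW THE THRESHOLD

Call a pair $(U,S)$ of disjoint sets, $S\ne\emptyset$, *rigid* if $I(S\setminus S'|U\cup S')>R|S\setminus S'|$ for every $S'\subsetneq S$. By the chain rule, a minimal $S$ with $I(S|U)>R|S|$ gives a rigid pair.

**Lemma 2.1.** *There is a constant $M_0$ such that whp, for every typical $\tau$, every rigid $(U,S)$ and every $\lambda_U$, at most $M_0$ tuples $\lambda_S$ complete $\lambda_U$ to the type $\tau_{U\cup S}$.*

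*Proof.* Fix $q$ and let $M_0=(s(q+2))^s$. If there are more than $M_0$ completions, we can select $q$ of them in succession so that each contains a new variable. Here *new* means absent from $A$, from $\lambda_U$ and from the earlier completions. In a typical type different positions carry different columns, so the new variables of a completion are distinct.

Condition on the output and the old columns. By Lemma 1.1, the expected number of next completions having old variables exactly in the positions $S'\subsetneq S$ is at most
$$M_0\,t^{|S\setminus S'|}\exp\{-N(I(S\setminus S'|U\cup S')-o(1))\}\le e^{-\varepsilon N},$$
where $\varepsilon>0$ does not depend on $q$. The expected number of sequences, over all $\tau$ and $\lambda_U$, is at most $N^{O(1)}t^s(2^se^{-\varepsilon N})^q$. This tends to zero for large $q$. ∎

**Proof of Theorem 1.i.** Whp the true type is typical, and then the true tuple gives a solution. Since $R<C$, Lemma 1.1 and the union bound show that whp every $s$-tuple of typical type consists of significant variables. Assume also the conclusion of Lemma 2.1, and take any solution for a typical $\tau$.

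We maintain a monotone map $c$ with $V\subset c(V)$, and numbers $M,r'$, with the following property.

(∗) *For each $V\in\mathcal V$ and each $\lambda_V$ there is a list $\mathcal L(\lambda_V)\subset[t]^{c(V)}$ of at most $M$ tuples. If $|J|\le r'$ and $(\lambda_V,\xi_J)$ has positive probability, then $\xi_J(c(V))$ agrees on $J$ with the columns of a listed tuple.*

By (L2) we may start with $c(V)=V$, $M=1$, $r'=r$.

Suppose $c(\emptyset)\ne[s]$. Then $c$ is a closure, and its cost exceeds $R$. So there are a step $V\subset V'$ and a set $S\subset c(V')\setminus c(V)$ with $(c(V),S)$ rigid. Let $\mathcal L'(\lambda_V)$ consist of all completions of the members of $\mathcal L(\lambda_V)$ to the type $\tau_{c(V)\cup S}$. It has at most $MM_0$ members.

Let $(\lambda_V,\xi_J)$ have positive probability, with $|J|\le r'-2Ms-1$. By (L1), extend it to some $(\lambda_{V'},\xi_J)$ of positive probability. At most $2Ms$ column vectors occur in $\mathcal L(\lambda_V)$ and $\mathcal L(\lambda_{V'})$. Choose a set $J_0$ of at most $2Ms$ rows on which any two distinct ones differ, and extend further to $(\lambda_{V'},\xi_{J\cup J_0})$ of positive probability.

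By (∗), this event singles out the matrix $y$ of a tuple in $\mathcal L(\lambda_{V'})$, and $y(c(V))$ is the matrix of a tuple in $\mathcal L(\lambda_V)$. Apply (∗) with one more row $l$. Given the event, $\xi_l(c(V'))=y_l$ almost surely, for every $l$. Hence (L3) shows that $y$ has type $\tau_{c(V')}$. So $\xi_J(c(V)\cup S)$ agrees with a member of $\mathcal L'(\lambda_V)$.

We may therefore add $S$ to $c(W)$ for all $W\supset V$, combining the old list for $W$ with $\mathcal L'$. Property (∗) persists with a larger constant $M$, and $r'$ decreases by a constant. After at most $s2^s$ such operations we have $c(\emptyset)=[s]$.

Finally, let $\lambda_i$ have positive probability. Repeat the last argument with rows distinguishing $x(\lambda_i)$ and the vectors in the list for $V=\emptyset$. It gives an $s$-tuple of type $\tau$ with $\lambda_i$ in position $i$. Hence $\lambda_i\in A$. ∎

## 3. BLOCKS OF CONSTANT TYPE

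From now on $c$ is a closure of cost less than $R$, and $U=c(\emptyset)$.

Fix a large integer $L$ and put $n=\lfloor(1-1/L)N/L\rfloor$. Whp we can select $n$ disjoint blocks of rows, each containing exactly $\lfloor LP(x,z)\rfloor$ rows with significant inputs $x$ and output $z$, for all $x,z$. Condition on the significant columns and the output.

Let $G$ be the group of permutations of the rows of a block which preserve $z$ and $x_U$. Let $\Sigma$ be the orbit under $G$ of a block of the true $N\times s$ matrix. We regard $\Omega=\Sigma^n$ as a set of $N\times s$ matrices $\xi$, the rows outside the blocks keeping their true entries. *Every $\xi\in\Omega$ has exactly the true type.*

Let $\pi$ be the uniform law on $\Omega$, and let $E$ denote expectation under $\pi$. A *cylinder of order $r$* is an event $\chi$ fixing at most $r$ blocks. We identify it with its indicator.

Give each position $i\notin U$ its own batch $D_i$ of $m=\lfloor(t-s)/s\rfloor$ nonsignificant variables, the batches being disjoint. All values $y$ of $\xi(i)$ have the same number of ones. So a random column equals each of them with the same probability $p_i=\exp\{-N(H(X_i)+o(1))\}$. Define functions on $\Omega$ by

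$$e_{i,y}=\frac{1\{\xi(i)=y\}}{mp_i},\qquad g_i=\sum_{\lambda\in D_i}e_{i,x(\lambda)},\qquad g_S=\prod_{i\in S}g_i,$$

with $g_i=1$ for $i\in U$. The mean of $g_i$ over the batch $D_i$ is identically 1.

Let $V\subset V'$ be a step and $\emptyset\ne S\subset c(V')\setminus c(V)$. Given $\xi(c(V))$, the matrix $\xi(S)$ is uniform on its possible values. By Stirling's formula their number is $\exp\{N(H(X_S|X_{c(V)},Z)+\zeta)\}$, where $\zeta$ is arbitrarily small for large $L$ and $N$. Also $|S|R>I(S|c(V))$. Conditioning on a cylinder of order $r$ raises a probability by a factor of at most $|\Sigma|^r$. Hence we can fix $L$, and then $\varepsilon,\delta_0>0$, so that

$$E\Big[\prod_{i\in S}e_{i,y_i}\,\Big|\,\xi(c(V)),\chi\Big]\le e^{-4\varepsilon n} \tag{7}$$

for all $y_i$ and all cylinders of order $\delta_0n$. Here and below we condition only on events of positive probability.

**Lemma 3.1.** *Whp, for all steps, sets $S$ and cylinders as in (7), all $i\in S$ and all $y$,*

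$$E[g_{S-i}\,e_{i,y}\,|\,\xi(c(V)),\chi]\le e^{-3\varepsilon n},\qquad \big|E[g_S\,|\,\xi(c(V)),\chi]-1\big|\le e^{-\varepsilon n}.$$

*Proof.* The first quantity, $Y_y$, is a sum over tuples of variables from the batches $D_j$, $j\in S-i$. Expand $Y_y^n$ and sum over the $n$ tuples one after another. A tuple repeats earlier variables in some set $S'$ of positions, with at most $n$ choices in each. Summing and averaging over its fresh variables leaves the left side of (7) for the set $S'\cup\{i\}$. So the $n$-th moment of $Y_y$ is at most $((n+1)^se^{-4\varepsilon n})^n$. By Markov's inequality, the first bound fails with probability $e^{-\Omega(n^2)}$.

Given the other batches, $E[g_S|\cdot]=\sum_{\lambda\in D_i}Y_{x(\lambda)}$ is a sum of independent terms in $[0,e^{-3\varepsilon n}]$. Its mean is $E[g_{S-i}|\cdot]$. By (6) and induction on $|S|$, it differs from this mean by at most $e^{-\varepsilon n}/s$. The union bound is over $e^{O(n)}$ cases. ∎

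**Polynomials over an algebra.** An algebra $\alpha$ of subsets of $\Sigma$ defines the product algebra on $\Omega$, which we denote by the same letter. Let $A(\alpha,r)$ be the span of the functions $\varphi\chi$, where $\varphi$ is $\alpha$-measurable and $\chi$ is a cylinder of order $r$. Let $P_{\alpha,r}$ be the orthogonal projection onto it in $L^2(\pi)$. For an atom $a$ of $\alpha$ put $\|f\|_a^2=E[f^2|a]$.

We write $\Gamma_r$ for any quantity bounded by $\big(K\sum_{j\le r}K^j\binom nj\big)^K$, with $K$ depending only on $\Sigma$ and $s$. Thus $n^{-1}\log\Gamma_{\delta n}$ is arbitrarily small for small $\delta$. We decrease $\delta_0$ so that the finitely many factors $\Gamma_r$ with $r\le\delta_0n$ in Sections 3 and 4 are at most $e^{\varepsilon n/20}$.

**Lemma 3.2.** *i. Every $f\in A(\alpha,r)$ equals $\sum_\chi\varphi_\chi\chi$, a sum over the cylinders of order $r$, with $\alpha$-measurable $\varphi_\chi$ and $|\varphi_\chi|\le\Gamma_r\|f\|_a$ on each atom $a$. In particular $|f|\le\Gamma_r\|f\|_a$ on $a$. For every function $F$ we have $|P_{\alpha,r}F|\le\Gamma_rE[|F|\,|\,\alpha]$.*

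*ii. If $\alpha'\subset\alpha$, then $P_{\alpha,r}$ maps each $A(\alpha',r')$ into itself.*

*iii. There is $\rho\in(0,1)$, depending only on $\Sigma$, with the following property. Let $\alpha^*=\alpha'\cap\alpha''$, let $\varphi$ be $\alpha'$-measurable, and let $\chi$ have order $q\le r$. Then on each atom $a$ of $\alpha^*$,*
$$\big\|E[\chi(1-P_{\alpha^*,r})\varphi\,|\,\alpha'']\big\|_a\le\rho^{r-q}\|\varphi\|_a.$$

*Proof.* Let $E_j$ be the conditional expectation given $\alpha$, acting in block $j$ only. The functions $f_B=\prod_{j\in B}(1-E_j)\prod_{j\notin B}E_jf$, $B\subset[n]$, are orthogonal on each atom, and $P_{\alpha,r}f=\sum_{|B|\le r}f_B$. On an atom, $f_B$ depends only on the blocks in $B$, so $|f_B|\le|\Sigma|^{|B|/2}\|f\|_a$. This gives the first two claims of i. The third follows from $\|PF\|_a^2\le E[|F|\,|a]\max_a|PF|$.

The operators $E_j$ commute with multiplication by $\alpha'$-measurable functions. They also preserve the set of blocks on which a function may depend. This gives ii.

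For iii we use the tensorization argument of Witsenhausen (1975). In one block, conditioning on $\alpha''$ has norm less than 1 on $L^2(\alpha')\ominus L^2(\alpha^*)$. Let $\rho<1$ bound these norms for all pairs of algebras. Decompose $\varphi$ as above with respect to $\alpha^*$, and condition on $\alpha''$ in the blocks not fixed by $\chi$. The terms $\varphi_B$, $|B|>r$, remain orthogonal, and each is contracted by at least the factor $\rho^{r-q}$. Multiplication by $\chi$ and the remaining conditioning do not increase the norm. ∎

## 4. VIEWS AND THEIR PROJECTIONS

Let $\alpha_V$ be the algebra on $\Sigma$ generated by the columns in $c(V)$. For an algebra $\alpha$, consider the graph on $\{V\in\mathcal V:\alpha\subset\alpha_V\}$ whose edges are the steps. For a connected component $\mathcal K$ of this graph put
$$T=\bigcap_{V\in\mathcal K}c(V).$$
The pair $v=(\alpha,\mathcal K)$ is a *view* if the columns in $T$ are $\alpha$-measurable. It carries the measure $\hat\nu_v=g_T\pi$, with inner product $\langle\cdot,\cdot\rangle_v$ and norm $\|\cdot\|_v$. Primes and indices pass from $v$ to $\alpha$, $\mathcal K$ and $T$.

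Write $v'\preceq v$ if $\alpha'\subset\alpha$ and $\mathcal K'\supset\mathcal K$. In that case $T'\subset T$. We need three simple facts.

* Each $V\in\mathcal V$ gives a view $v_V$, formed by $\alpha_V$ and the component of $V$. If $V\subset V'$, then $v_V\preceq v_{V'}$.
* The least view is $v_\emptyset$, and its measure is $\pi$.
* Two views $v',v''\preceq v$ have a *meet*, formed by $\alpha'\cap\alpha''$ and the component containing $\mathcal K$. It lies below both. It is a view because its set $T$ is contained in $T'\cap T''$.

We assume from now on that the conclusion of Lemma 3.1 holds.

**Lemma 4.1.** *Let $v$ be a view, $V\in\mathcal K$, $S\subset c(V)$, and let $\chi$ have order $\delta_0n$. Then*

$$E[g_S\,|\,\alpha,\chi]=(1+O(e^{-\varepsilon n}))\,g_{S\cap T}, \tag{8}$$

$$E[g_{S-i}\,e_{i,y}\,|\,\alpha]=O(e^{-\varepsilon n})\,g_{S\cap T}\qquad(i\in S\setminus T). \tag{9}$$

*Proof.* Walk from $V$ through all vertices of $\mathcal K$, in a bounded number of moves. On an upward move leave $S$ unchanged. On a downward move to $W$, condition first on $(\alpha_W,\chi)$, which is legitimate since $\alpha\subset\alpha_W$. By Lemma 3.1 this replaces $S$ by $S\cap c(W)$, at the price of a factor $1+O(e^{-\varepsilon n})$. At the end $S$ has become $S\cap T$, and $g_{S\cap T}$ is $\alpha$-measurable. For (9), use the first bound of Lemma 3.1 on the move which removes $i$. ∎

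Let $v'\preceq v$ and $f,f'\in A(\alpha',r)$ with $2r\le\delta_0n$. Expanding in cylinders and applying (8) to $v'$, we get on each atom $a$ of $\alpha'$

$$\big|E[(g_T-g_{T'})ff'\,|\,a]\big|\le\Gamma_re^{-\varepsilon n}g_{T'}\|f\|_a\|f'\|_a. \tag{10}$$

So $\|\cdot\|_v$ and $\|\cdot\|_{v'}$ agree on $A(\alpha',r)$ up to a factor $1+o(1)$.

**Lemma 4.2.** *Whp the following holds for all $v',v''\preceq v$ and all $3r\le r^*\le\delta_0n/2$, with $\alpha^*=\alpha'\cap\alpha''$. For every $f\in A(\alpha',r)$ there is $p\in A(\alpha^*,r^*)$ such that $\|p\|_v\le e^{\varepsilon n/20}\|f\|_v$ and*

$$|\langle f-p,f''\rangle_v|\le(\Gamma_r\rho^{r^*}+e^{-\varepsilon n/3})\|f\|_v\|f''\|_v\quad\text{for all } f''\in A(\alpha'',r).$$

*Proof.* Put $T_0=T'\cap T''$, $T_1=T'\setminus T_0$, $T_2=T''\setminus T_0$ and $P=P_{\alpha^*,r^*-r}$. The function $g_{T_0}$ is $\alpha^*$-measurable. Fix a cylinder $\chi$ of order $2r$ and an atom of $\alpha^*$. Until (11), $E$ and $\pi$ are conditioned on this atom, and $a',a''$ run over the atoms of $\alpha',\alpha''$ inside it.

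We apply (6) to one batch at a time. The bounds needed on the summands involve only the other batches, on which we condition. The union bound is again over $e^{O(n)}$ cases.

*Step 1: positions outside $T'\cup T''$.* For $T_1\cup T_2\subset F\subset T\setminus T_0$ consider the matrix
$$M_F(a',a'')=\frac{E[g_F1_{a'}1_{a''}\chi]}{\sqrt{\omega(a')\omega''(a'')}},\qquad \omega(a')=g_{T_1}\pi(a'),\quad\omega''(a'')=g_{T_2}\pi(a''),$$
omitting atoms of zero weight. Let $i\in F\setminus(T_1\cup T_2)$. Then $M_F=\sum_{\lambda\in D_i}Y_{x(\lambda)}$, where $Y_y$ is obtained by replacing $g_i$ with $e_{i,y}$. The mean of this sum is $M_{F-i}$.

Apply (9) to $v'$ and to $v''$. It shows that both Schur constants of each $Y_y$ are $O(e^{-\varepsilon n})$. By (8), those of $M_{F-i}$ are $O(1)$. All entries are nonnegative, so both variance matrices in (6) have Schur constants $O(e^{-\varepsilon n})$. Hence $\|M_F-M_{F-i}\|\le Kne^{-\varepsilon n/2}$. In this way we pass from $F=T\setminus T_0$ to $F=T_1\cup T_2$.

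*Step 2: positions in $T_1\cup T_2$.* Let $\kappa(a',a'')=E[\chi1_{a''}(1-P)1_{a'}]$. By Lemma 3.2.i,
$$|\kappa(a',a'')|\le\pi(a'\cap a'')+\Gamma_{r^*}\pi(a')\pi(a'').$$
For $F_1\subset T_1$ and $F_2\subset T_2$ let
$$M(a',a'')=\kappa(a',a'')\sqrt{\frac{g_{F_1}(a')\,g_{F_2}(a'')}{\pi(a')\pi(a'')}}.$$
For empty $F_1,F_2$, Lemma 3.2.iii gives $\|M\|\le\rho^{r^*-3r}$.

Adding $i\in T_1\setminus F_1$ to $F_1$ replaces $M^TM$ by $\sum_{\lambda\in D_i}M^Te_{i,x(\lambda)}M$. This is a sum of independent positive semidefinite matrices with mean $M^TM$. Since $F_2$ is disjoint from $T'$, (8) gives $E[g_{F_2}|\alpha']=O(1)$. Since $F_1\cup\{i\}$ is disjoint from $T''$, (9) gives $E[g_{F_1}e_{i,y}|\alpha'']=O(e^{-\varepsilon n})$. The Schur test therefore yields $\|e_{i,y}^{1/2}M\|^2\le b:=\Gamma_{r^*}e^{-\varepsilon n}$.

By (6) with $\sigma^2=b\|M\|^2$, the norm of $M$ grows by at most $n\sqrt b$. Positions in $T_2$ are added in the same way, using $MM^T$.

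Together the two steps show that, for $\alpha'$-measurable $\varphi$ and $\alpha''$-measurable $\psi$,

$$\big|E[g_{T\setminus T_0}\varphi\psi\chi]-E[P(g_{T_1}\varphi)\,g_{T_2}\psi\chi]\big|\le(\rho^{r^*-3r}+Kn\sqrt b)\sqrt{Eg_{T_1}\varphi^2\cdot Eg_{T_2}\psi^2}. \tag{11}$$

*Step 3.* Expand $f=\sum\varphi_\chi\chi$ and $f''$ by Lemma 3.2.i, and set
$$p=\sum_\chi\chi\,P(g_{T_1}\varphi_\chi)\in A(\alpha^*,r^*).$$
By (8), $E[g_{T_1}|\alpha^*]=O(1)$ and $E[g_T|\alpha^*]=O(g_{T_0})$. So Lemma 3.2.i and the Cauchy–Schwarz inequality give $\|p\|_v\le\Gamma_{r^*}\|f\|_v$.

Sum (11) over the pairs of cylinders, and average over the atoms of $\alpha^*$ with weight $g_{T_0}$. This gives
$$|\langle f,f''\rangle_v-\langle p,f''\rangle_{v''}|\le(\Gamma_r\rho^{r^*}+n\Gamma_{r^*}e^{-\varepsilon n/2})\|f\|_v\|f''\|_v .$$
Finally, (10) lets us replace $\langle p,f''\rangle_{v''}$ by $\langle p,f''\rangle_v$. ∎

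The rest of the construction is deterministic. A *scale* on a family of views is a numbering $v_1,\dots,v_M$ compatible with $\preceq$, together with constants $\delta_1>\dots>\delta_M>0$. Each $\delta_j$ is taken sufficiently small given $\varepsilon,\delta_0,\dots,\delta_{j-1}$. Put

$$r_j=\lfloor\delta_jn\rfloor,\qquad A_j=A(\alpha_j,r_j),\qquad \eta_0=e^{-\varepsilon n/4},\qquad\eta_j=\rho^{\delta_jn/2},$$

where now $\alpha_j$ is the algebra of $v_j$. Thus $\eta_0\le\eta_1\le\dots$, and lower views receive higher degrees. Given $v\succeq v_j$, let $Q_j$ be the orthogonal projection onto $A_j$ in $L^2(\hat\nu_v)$.

**Lemma 4.3.** *Let $v_j,v_{j'}\preceq v$ be distinct, with meet $v_e$ in the family. Then $\|Q_jQ_{j'}(1-Q_e)\|$ is at most $\eta_0$ if $e=j$, and at most $\eta_e$ if $e\ne j,j'$.*

*Proof.* We bound the adjoint operator.

Let $e=j$ and $p\in A_j$. By Lemma 3.2.ii, $p'=P_{\alpha_{j'},r_{j'}}p$ lies in $A_j\cap A_{j'}$. The difference $p-p'$ is orthogonal to $A_{j'}$ on each atom of $\alpha_{j'}$ under $\pi$. By (10), $\|Q_{j'}p-p'\|_v\le e^{-\varepsilon n/2}\|p\|_v$. Hence $\|(1-Q_j)Q_{j'}Q_j\|\le e^{-\varepsilon n/2}$.

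Now let $e\neq j,j'$ and $f\in A_j$. Take $p\in A_e$ from Lemma 4.2, with $r=\max(r_j,r_{j'})$ and $r^*=r_e$. Using the first case for the pair $e,j'$,
$$\|(1-Q_e)Q_{j'}f\|_v\le\|Q_{j'}(f-p)\|_v+e^{-\varepsilon n/2}\|p\|_v\le\eta_e\|f\|_v,$$
because $\delta_j$ and $\delta_{j'}$ are small given $\delta_e$. ∎

## 5. EXACT CORRECTION

Call a measure *admissible* for $v$ if it equals $(1+u)\hat\nu_v$, where $u$ is $\alpha$-measurable and $|u|\le e^{-\varepsilon n/2}$. Suppose admissible measures $\nu_j$ are given for the views of a family with a scale. Call $f\in A_j$ *reduced* if it is $\nu_j$-orthogonal to every $A_e$ with $v_e\prec v_j$.

**Lemma 5.1.** *i. Every $f\in A_j$ is the sum of a reduced function in $A_j$ and of elements of the spaces $A_e$, $v_e\prec v_j$.*

*ii. Let $f\in A_j$ and $f'\in A_{j'}$ be reduced, with $j\ne j'$ and $v_j,v_{j'}\preceq v$. If the meet of $v_j$ and $v_{j'}$ is in the family, then $\langle f,f'\rangle_v=o(1)\|f\|_v\|f'\|_v$.*

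*Proof.* i. Let $p$ be a best $L^2(\nu_j)$-approximation to $f$ from the sum of these spaces $A_e$. The density of $\nu_j$ is $\alpha_j$-measurable, so $P_{\alpha_j,r_j}$ is a contraction in $L^2(\nu_j)$. It fixes $f$, and by Lemma 3.2.ii it preserves each $A_e$. Hence $P_{\alpha_j,r_j}p$ is also a best approximation. Subtracting it from $f$ leaves a reduced function in $A_j$.

ii. Admissibility and (10) give $\|Q_ef\|_v=o(1)\|f\|_v$ whenever $v_e\prec v_j$, and likewise for $f'$. This settles the case of comparable views. Otherwise write $\langle f',f\rangle_v=\langle f',Q_{j'}Q_jf\rangle_v$ and apply Lemma 4.3. ∎

Apply part i for $j=M,\dots,1$ in turn, each time moving the lower terms to their own indices. This turns any sum $\sum f_j$, $f_j\in A_j$, into a sum of reduced terms. We call the process *reduction*.

Now take a scale on the family of all views, and fix a view $v$. In the next lemma we set $Q_j=0$ unless $v_j\prec v$. Let $\mathcal A_v\subset L^2(\hat\nu_v)$ be the sum of the $A_j$ with $v_j\prec v$. Supremum norms are taken over the support of $\hat\nu_v$.

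**Lemma 5.2.** *For every $\theta>0$ the scale can be chosen so that, for all $v$ and all $u\in\mathcal A_v$,*
$$\|u\|_\infty\le e^{\theta n}\max_j\|Q_ju\|_\infty .$$

*Proof.* Write $\|\cdot\|=\|\cdot\|_v$. Put $|u|_j=\max_{i\le j}\|Q_iu\|$ and $|u|_0=0$.

Reduce $u$ with respect to the measures $\hat\nu_{v_j}$. By Lemma 5.1 we get $u=\sum f_j$ with $\sum\|f_j\|^2\le2\|u\|^2$. Since $\|u\|^2=\sum\langle Q_ju,f_j\rangle_v$, it follows that

$$\|u\|\le K|u|_M. \tag{12}$$

The masses of the points in the support of $\hat\nu_v$ are at least $m^{-s}|\Sigma|^{-n}$. So $\|u\|_\infty\le e^{K_0n}\|u\|$ for a constant $K_0$. Put $\eta_{-1}=e^{-(K_0+1)n}$; we may assume $\eta_{-1}\le\eta_0$.

Let $i\le j-1<j'$. The meet of $v_i$ and $v_{j'}$ is $v_i$ or has a smaller index. So Lemma 4.3 gives

$$|(1-Q_{j'})u|_{j-1}\le2|u|_{j-1}+\eta_{j-2}\|u\|\qquad(j'\ge j\ge1). \tag{13}$$

Let $L_j$ be the least integer with $\eta_{j-1}^{L_j}\le\eta_{j-2}$. It depends neither on $n$ nor on $\delta_j,\delta_{j+1},\dots$ Define contractions of $\mathcal A_v$ by
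$$G_M=1,\qquad G_{j-1}=\big(G_j(1-Q_j)\big)^{L_j}.$$
We claim that

$$\|G_ju\|\le K(|u|_j+\eta_{j-1}\|u\|),\qquad j=M,\dots,0. \tag{14}$$

For $j=M$ this is (12). Assume it for $j$ and put $H=G_j(1-Q_j)$. Since $Q_j(1-Q_j)=0$, (13) and (14) give
$$\|Hu\|\le K(|u|_{j-1}+\eta_{j-1}\|u\|).$$
The operator $H$ is a product of boundedly many factors $1-Q_{j'}$ with $j'\ge j$. So (13) also gives $|H^qu|_{j-1}\le K(|u|_{j-1}+\eta_{j-2}\|u\|)$ for $q\le L_j$. Iterating $L_j$ times,
$$\|H^{L_j}u\|\le K\big(|u|_{j-1}+\eta_{j-2}\|u\|+\eta_{j-1}^{L_j}\|u\|\big),$$
which is (14) for $j-1$.

For $j=0$ we obtain $\|G_0u\|_\infty\le Ke^{-n}\|u\|\le\frac12\|u\|_\infty$.

Write $G_0=(1-Q_{j_q})\cdots(1-Q_{j_1})$. Then
$$u-G_0u=\sum_{b=1}^q(1-Q_{j_q})\cdots(1-Q_{j_{b+1}})\,Q_{j_b}u .$$
The projection $Q_j$ acts separately on the atoms of $\alpha_j$. By (10) and Lemma 3.2.i, it has norm at most $\Gamma_{r_j}$ in the supremum norm. The factor $1-Q_j$ occurs in $G_0$ exactly $L_1\cdots L_j$ times, a number fixed *before* $\delta_j$ is chosen. So we can choose the $\delta_j$ in turn to ensure
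$$2q\prod_j(1+\Gamma_{r_j})^{L_1\cdots L_j}\le e^{\theta n}.$$
Since $\|u\|_\infty\le2\|u-G_0u\|_\infty$, the lemma follows. ∎

**Proposition 5.3.** *For a suitable scale there are admissible probability measures $\nu_j=(1+u_j)\hat\nu_{v_j}$, one for each view, such that*

$$\nu_{j'}(f)=\nu_j(f)\qquad\text{whenever } v_j\preceq v_{j'},\ f\in A_j. \tag{15}$$

*Proof.* Use Lemma 5.2 with $\theta=\varepsilon/(8M)$, and take $\delta_1$ so small that the factor $\Gamma_{r_1}$ below is at most $e^{\theta n}$. Start with $\nu_1=\pi$. Suppose that the measures are constructed for all views preceding $v=v_{j'}$.

For $f=\sum f_j\in\mathcal A_v$ put $\Phi(f)=\sum\nu_j(f_j)$. This is well defined. Indeed, by (15) reduction does not change $\sum\nu_j(f_j)$. If $f=0$ in $L^2(\hat\nu_v)$, then by Lemma 5.1.ii all reduced terms have norm zero. By (10) they also vanish almost surely under their own measures $\nu_j$.

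Let $u\in\mathcal A_v$ represent the functional $\Phi-\hat\nu_v$. Fix $v_j\prec v$ and an atom $a$ of $\alpha_j$ of positive mass, and put $f=1_aQ_ju\in A_j$. By (10),
$$\tfrac12\hat\nu_{v_j}(a)\|f\|_a^2\le\|f\|_v^2=\nu_j(f)-\hat\nu_v(f)\le\big(\|u_j\|_\infty+\Gamma_{r_j}e^{-\varepsilon n}\big)\hat\nu_{v_j}(a)\|f\|_a .$$
Hence $\|Q_ju\|_\infty\le\Gamma_{r_1}(\|u_j\|_\infty+e^{-\varepsilon n})$, and Lemma 5.2 gives

$$\|u\|_\infty\le e^{2\theta n}\Big(\max_{j<j'}\|u_j\|_\infty+e^{-\varepsilon n}\Big). \tag{16}$$

Set $u_{j'}=E[u|\alpha]$, where $\alpha$ is the algebra of $v$, with $u=0$ off the support. Over at most $M$ stages, (16) keeps every $\|u_j\|_\infty$ below $2^Me^{-3\varepsilon n/4}$. So the new measure is admissible.

Let $v_j\prec v$ and $f\in A_j$. Then $E[f|\alpha]\in A_j$, by Lemma 3.2.ii with $r=0$. The densities of $\hat\nu_v$ and $\nu_j$ are $\alpha$-measurable, so
$$\nu_{j'}(f)=\hat\nu_v\big((1+u)E[f|\alpha]\big)=\nu_j(E[f|\alpha])=\nu_j(f).$$
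Taking $j=1$ and $f=1$ shows that the total mass is 1. ∎

## 6. SEARCH ABOVE THE THRESHOLD

**Proof of Theorem 1.ii.** Write $\nu_V$ for the measure of the view $v_V$.

For $i\notin U$, let $\lambda_i$ be the first variable in $D_i$ whose column is $\xi(i)$, choosing arbitrarily in $D_i$ if there is none. For $i\in U$, let $\lambda_i=\lambda_i^*$. By (8) with $S=c(V)$, we have $g_{c(V)}>0$ on the support of $\nu_V$. So on this support $x(\lambda_i)=\xi(i)$ for all $i\in V$.

For $r\le r_M$ let $\mu_{V,J}$ be the law of $(\lambda_V,\xi_J)$ under $\nu_V$. Then (L2) holds, and (L1) follows from (15). Constraint (L3) holds because every matrix in $\Omega$ has the true type. The positions outside $U$, of which there is at least one, carry only nonsignificant variables.

It remains to prove (L4). Let $\mathcal S$ be the set of all intersections of algebras $\alpha_V$ with $|V|\le k$. Call $V$ a *carrier* of $\alpha\in\mathcal S$ if $|V|\le k$ and $\alpha\subset\alpha_V$.

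Two carriers of $\alpha$ are connected through their union. So $\alpha$ determines one component, and hence a pair $v(\alpha)$. If $V$ and $W$ carry $\alpha$ and $\alpha'$, then $v(\alpha)$ and $v(\alpha')$ lie below $v_{V\cup W}$, and their meet is $v(\alpha\cap\alpha')$. By induction on the number of intersected algebras, every $v(\alpha)$ is a view.

Put a second scale $\delta'_1>\delta_2'>\dots$ on this family, with $2\delta_1'\le\delta_M$. Let $A'_\alpha$ be the corresponding spaces, and let $r$ be at most their least degree. This allows all $r\le\delta N$ for some $\delta>0$.

For $f\in A'_\alpha$ and $f'\in A'_{\alpha'}$, with carriers $V$ and $W$, define

$$[f,f']=\nu_{V\cup W}(ff'). \tag{17}$$

This does not depend on the carriers. Indeed, if $V'$ is another carrier of $\alpha$, then by (15) both values equal $\nu_{V\cup V'\cup W}(ff')$. *This is the only use of $3k\le d$.*

The sum in (L4) has the form $\sum_{\alpha,\alpha'}[f_\alpha,f_{\alpha'}]$ with $f_\alpha\in A'_\alpha$. Reduce the family $(f_\alpha)$ with respect to the measures of Proposition 5.3. A carrier of $\alpha$ also carries every smaller algebra in $\mathcal S$, so reduction does not change the sum.

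For reduced terms, Lemma 5.1.ii, admissibility and (10) give
$$[f_\alpha,f_\alpha]=(1+o(1))\|f_\alpha\|^2_{v(\alpha)},\qquad [f_\alpha,f_{\alpha'}]=o(1)\|f_\alpha\|_{v(\alpha)}\|f_{\alpha'}\|_{v(\alpha')}\quad(\alpha\ne\alpha'),$$
uniformly. The number of terms is bounded, so the sum is nonnegative. ∎

**Proof of Theorem 2.** Part i is contained in Lemma 1.2.

If $R>C$, use the first closure of that lemma. Lemma 3.1 gives $Eg_{[s]\setminus U}>0$. So there is an actual tuple of the true type with nonsignificant variables outside $U$, and it solves all the programs. This covers in particular the case $d=s$.

It remains to treat $d<s$ and $R>I_d$. Take $c(V)=V$, so that $U=\emptyset$ and no significant variable is used. We claim that

$$\alpha_V\cap\alpha_{V'}=\alpha_{V\cap V'}\qquad\text{if } |V\cup V'|<s. \tag{18}$$

Granting this, (17) is independent of the carriers already for $2k\le d$, since both values equal $\nu_{(V\cap V')\cup W}(ff')$. The rest of the preceding proof is unchanged.

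To prove (18), let $G_V\subset G$ be the stabilizer of the columns $V$ of the true block. A function on $\Sigma$ is $\alpha_V$-measurable exactly when its lift to $G$ is constant on the cosets of $G_V$. So we must show that $G_V$ and $G_{V'}$ generate $G_{V\cap V'}$. These groups are generated by transpositions of rows. For large $L$, every pair $(x,z)$ of positive probability occurs in a block. It therefore suffices to connect any two inputs which are compatible with $z$ and agree on $V\cap V'$. The connecting chain must consist of compatible inputs, and each link must preserve $x_V$ or $x_{V'}$.

Fix $j\notin V\cup V'$. For $i\notin V\cap V'$, a change confined to the coordinates $i,j$ is an allowed link. The transpositions $(i\,j)$ generate all permutations of the coordinates outside $V\cap V'$. By the interval condition, single flips of these coordinates lead from one number of ones to the other through compatible inputs. This proves (18). ∎

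**Proof of Theorem 3.** i. Formula (5) gives $C_d$, because $\gamma_m$ is the information between one of $m$ fair signs and their sum. Given the sum, the mean of that sign is the average $Y$ of the $m$ signs. Hence
$$\gamma_m=\sum_{j\ge1}\frac{EY^{2j}}{2j(2j-1)} .$$
Here $EY^2=1/m$, and $EY^{2j}\le3/m^2$ for $j\ge2$. So $\gamma_m=1/(2m)+O(m^{-2})$ and $h(s)=\frac12\log s+O(1)$. The last assertion follows.

ii. We use a random restriction, as in Beame and Pitassi (1996). Choose $a'$ with $a<a'<1-\gamma_{s-2k+1}/R$. Retain each nonsignificant variable independently with probability $t^{-a'}$, and put $w_\lambda=0$ for the others. If the design has a certificate of size less than $t^{a(k+1)}$, then whp none of its monomials of degree above $k$ survives.

The retained columns and the significant ones form a random design of rate $(1-a')R>\gamma_{s-2k+1}$. Whp it has the solution of Theorem 2.ii with $d=2k$. Put $w_\lambda=1\{\lambda_i=\lambda\}$ for $\lambda\in D_i$, and $w_\lambda=0$ outside the batches. This defines a linear functional on multilinear polynomials of degree at most $2k$, with value 1 on the constant 1.

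By (L4) the functional is nonnegative on each $q_j^2$. By (L1) it vanishes on $u_0f_0$. For $l\ge1$, (L3) forces $\sum_i\xi_l(i)=z_l$ almost surely, so by (L1) and (L2) it vanishes on $u_lf_l$. Applied to the restricted certificate it gives $-1\ge0$. Hence the probability that a small certificate exists tends to zero. ∎

## REFERENCES

1. Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.
2. Barak, B., Chan, S. O. and Kothari, P. K. (2015). Sum of squares lower bounds from pairwise independence. *Proc. 47th STOC*.
3. Barak, B., Hopkins, S., Kelner, J., Kothari, P. K., Moitra, A. and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* **48**.
4. Beame, P. and Pitassi, T. (1996). Simplified and improved resolution lower bounds. *Proc. 37th FOCS*.
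5. Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., Wein, A. S. and Zadik, I. (2022). Statistical and computational phase transitions in group testing. *Proc. COLT*; arXiv:2206.07640.
6. Csiszár, I. and Körner, J. (1981). **Information Theory: Coding Theorems for Discrete Memoryless Systems**. Academic Press.
7. Dikstein, Y., Dinur, I., Filmus, Y. and Harsha, P. (2018). Boolean function analysis on high-dimensional expanders. *Proc. APPROX/RANDOM*.
8. Gács, P. and Körner, J. (1973). Common information is far less than mutual information. *Problems of Control and Information Theory* **2**.
9. Kaibel, V. (2004). Low-dimensional faces of random 0/1-polytopes. *Proc. IPCO*; arXiv:math/0311393.
10. Kothari, P. K., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *Proc. 49th STOC*.
11. Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* **11**.
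12. Malyutov, M. (2013). Search for sparse active inputs: a review. In: *Information Theory, Combinatorics, and Search Theory*, Springer.
13. Malyutov, M. B. and Mateev, P. S. (1980). Planning of screening experiments for a nonsymmetric response function. *Mat. Zametki* **27**.
14. Malyutov, M. and Sadaka, H. Maximization of empirical Shannon information in testing significant variables of linear model. SFB 373, Humboldt University, Berlin.
15. Satterthwaite, F. E. (1959). Random balance experimentation. *Technometrics* **1**.
16. Shelah, S. and Spencer, J. (1988). Zero-one laws for sparse random graphs. *J. Amer. Math. Soc.* **1**.
17. Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* **3**.
18. Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.
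19. Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28**.
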